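# CONCEPTUAL OPTIMIZATION ALGORITHMS WITH FINITE INNER ITERATIONS: EXACT RUNS ON A PROBLEM WITH THE SAME SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives implementation schemes which do not depend on the algorithm being implemented. Unless an inner iteration itself approaches a solution, every inner iteration is finite, and the result is an exact run of the algorithm on a nearby problem with the same solutions. We treat composite convex problems, compact convex constraint sets, and smooth problems with equality and inequality constraints. In the last case "solution" means Fritz John point, and we require local Lipschitz bounds and a convergent restoration method. For convex problems we also find the least possible distortion when each evaluation yields one approximate subgradient. Exact arithmetic is assumed.

## 1. Introduction

A conceptual algorithm, in the sense of Polak [13], uses operations such as projection, restoration or exact minimization, each of which may take infinitely many inner iterations. Mukai and Polak [12] asked how these iterations can be cut short without loss of convergence. Their answer covers methods with a locally uniform descent property, and it preserves one conclusion, that accumulation points are desirable. Later work has mostly proceeded one family at a time: proximal point methods [15], restoration methods [11], and accelerated methods [1], [4], [17], [19]. In each case the convergence proof is redone with error terms.

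We show that, for three classes of problems, the proof need not be redone. The inner iterations can be modified so that their finite results are *exact* for a single nearby problem, which we call the shadow. The shadow belongs to the same class and has the same solutions as the given problem, even when the run is infinite. Theorems about the conceptual algorithm can then be applied to it as they stand. The algorithm may have memory and need not be continuous or monotone. As in [12], an inner iteration can fail to stop, but only by approaching a solution.

Sections 2 and 3 treat convex costs $F=f+\psi$, where subproblems involving $\psi$ require inner iterations. With summable relative tolerances, worst-case bounds on the cost in terms of $f$ and the solution set carry over with unchanged constants (Theorem 2). When each evaluation yields one approximate subgradient, no deterministic scheme has smaller distortion in high dimension (Theorem 3). Section 4 treats minimization over compact convex sets (Theorem 4) and the nonconvex problems of [12] (Theorem 5).

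The closest earlier result known to us is the transfer theorem of Kerger, Molinaro, Jiang and Basu [8]. They adjust approximate values, subgradients and separating hyperplanes so that these fit a nearby convex problem, and the idea of shifting cuts to keep answers consistent is theirs. Their theorem concerns evaluations rather than subproblems. Its error grows with the number of evaluations, the solutions may move, and in the smooth case the constants depend on the dimension. The new device in Section 2 is to tilt the cuts by a decreasing multiple of the cost, which keeps the solutions fixed.

Several other ingredients are borrowed. Backward error analysis of an entire iteration appears in Greenbaum [5]. Our convex inner iterations are those of Kelley [7], and their work estimate is of the type used for bundle methods [9]. Tying the tolerance to a trial decrease of the cost comes from [12]. For the cost of restoration itself, see [14], [18], [20].

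The schemes store their past corrections and solve quadratic programs exactly. Since the shadow depends on the run, only statements valid for every exact run carry over. Bounds in expectation need not.

## 2. A Basic Implementation Model

Let $X$ be a set and let $f,\psi:X\to\mathbb R$. Suppose that $F=f+\psi$ attains its minimum $F^*$ on a nonempty set $\Delta$. The value $F^*$ need not be known.

A *conceptual algorithm* is any procedure which has free access to $f$, but learns about $\psi$ only through calls. The $k$th call specifies a function $q_k:X\to\mathbb R\cup\{+\infty\}$, which may depend on all earlier answers. An *exact answer* is a pair $(z,\psi(z))$ such that $z$ minimizes $q_k+\psi$. An *exact run* is one in which every answer is exact.

For example, $q_k=\|\cdot-x\|^2/(2\gamma)$ requests a proximal step, and the indicator function of a point requests an evaluation. When $f=0$, the indicator function of a segment requests an exact line search.

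The following scheme answers calls from a model $m$. The initial model and the functions $\ell$ added to it are called *cuts*. They are real valued.

**Algorithm Model 1**

*Parameters:* $\delta_k\ge0$ and $\varepsilon_k\ge0$, with $\eta=\sum_k\delta_k<\infty$ and $\varepsilon=\sum_k\varepsilon_k<\infty$.

*Data:* A number $t\ge F^*$ and a function $m\le\Psi_1\triangleq\psi+\eta F$.

*Step 0:* Set $k=1$.

*Step 1:* Receive $q_k$.

*Step 2:* Compute a minimizer $z$ of $q_k+m$.

*Step 3:* Replace $t$ by a number in $[F^*,\min\{t,F(z)\}]$, for instance the least cost found so far.

*Step 4:* If

$$\Psi_k(z)-m(z)\le\delta_k(F(z)-t)+\varepsilon_k,\tag{2.1}$$

go to step 5; else choose a cut $\ell\le\Psi_k$, set $m=\max\{m,\ell\}$ and go to step 2.

*Step 5:* Answer $(z,m(z))$. Set $z_k=z$, $m_k=m$, $t_k=t$ and

$$\Psi_{k+1}=\Psi_k-\delta_k(F-t_k)-\varepsilon_k.\tag{2.2}$$

Set $k=k+1$ and go to step 1. ¤

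*Comment:* The results of this section use only that (2.1) holds whenever an answer is given. The test may therefore be made with conservative bounds in place of function values.

We say that the scheme *jams* if some call is never answered. Our first observation is that later cuts cannot spoil an earlier answer.

**Proposition 1:** If $j>k$, then $\Psi_j(z_k)\le m_k(z_k)$.

*Proof:* For $j=k+1$ this is (2.1). For $i>k$ we have $t_i\le t_k\le F(z_k)$, so (2.2) gives $\Psi_{i+1}(z_k)\le\Psi_i(z_k)$. ¤

Thus the targets $\Psi_j$ decrease at the points already returned. At the solutions they increase, apart from the terms $\varepsilon_j$. Indeed, with $\eta_k=\sum_{j\ge k}\delta_j$, induction gives

$$\Psi_k=\psi+\eta_k(F-F^*)+c_k,\qquad c_{k+1}=c_k+\delta_k(t_k-F^*)-\varepsilon_k,\tag{2.3}$$

where $c_1=\eta F^*$. Let $c$ be the last $c_k$ if there are finitely many, and their limit otherwise. The limit exists because $F^*\le t_k\le t_1$. By (2.3),

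$$c_k\le c+\varepsilon\quad\text{for all }k.\tag{2.4}$$

We define the shadow by

$$\tilde\psi=\max\{\psi+c,\ \sup\ell\},\qquad \tilde F=f+\tilde\psi,\tag{2.5}$$

where the supremum is over all cuts of the entire run.

**Proposition 2:** Every answer is exact for $\tilde\psi$.

*Proof:* Cuts made up to the $k$th answer are at most $m_k$. Later cuts are at most $m_k(z_k)$ at $z_k$, by Proposition 1. For $j>k$ we also have
$$\psi(z_k)+c_j\le\Psi_j(z_k)\le m_k(z_k),$$
and hence $\psi(z_k)+c\le m_k(z_k)$. Thus $\tilde\psi\ge m_k$ everywhere, with equality at $z_k$. For every $x$, therefore,
$$q_k(x)+\tilde\psi(x)\ge q_k(x)+m_k(x)\ge q_k(z_k)+m_k(z_k)=q_k(z_k)+\tilde\psi(z_k).\quad ¤$$

By (2.3) and (2.4), every cut is at most $\psi+c+\eta(F-F^*)+\varepsilon$. Together with (2.5), this proves the following.

**Theorem 1:** All answers given by Algorithm Model 1 are exact for the single function $\tilde\psi$, and

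$$0\le\tilde\psi-\psi-c\le\eta(F-F^*)+\varepsilon.\tag{2.6}$$

If $\varepsilon=0$, then $\tilde F$ has minimum value $\tilde F^*=F^*+c$, its set of minimizers is $\Delta$, and

$$F-F^*\le\tilde F-\tilde F^*\le(1+\eta)(F-F^*).\quad ¤\tag{2.7}$$

If several summands of $F$ require inner iterations, each can be given its own copy of the scheme, with the same $F$. The estimates (2.6) then add.

## 3. A Structure for the Cuts

It remains to choose the cuts and the numbers $t$ so that calls are answered in finite time.

**Assumption 1**

(i) $X=\mathbb R^n$, and $f,\psi$ are convex.

(ii) Each $q_k$ is lower semicontinuous and somewhere finite, and $q_k(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

(iii) Step 2 is a finite computation when $m$ is a maximum of finitely many affine functions. ¤

For the three kinds of call mentioned in Section 2, step 2 is a linear or convex quadratic program. Convex programs with affine equalities $g=0$ and convex inequalities $h\le0$ are included through the exact penalty $\psi=M\|(g,h^+)\|$. Here $h^+$ is the positive part of $h$, and $M$ exceeds the norm of a Lagrange multiplier.

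By a *linearization* of a convex function at a point we mean an affine minorant which is exact there. Each $\Psi_k$ is convex by (2.3). We use the following rules.

(a) The initial model is a linearization of $\Psi_1$.

(b) The cut in step 4 is a linearization of $\Psi_k$ at $z$. Finitely many further affine minorants of $\Psi_k$, supplied by any faster inner method, may be added with it.

(c) Step 3 keeps a second model $\hat m$, initially a linearization of $F$. It computes the minimizer $y$ of $\hat m+\frac12\|\cdot-z\|^2$, sets $t=\min\{t,F(z),F(y)\}$, and replaces $\hat m$ by its maximum with a linearization of $F$ at $y$.

**Proposition 3:** Suppose that Assumption 1 holds, rules (a)–(c) are used, and $\delta_k>0$. If the scheme jams in call $k$, then its inner points $z^i$ are bounded and all their accumulation points lie in $\Delta$.

*Proof:* Superscripts will index the passes through step 2. We have $m^1\le m^i\le\max\{m^1,\Psi_k\}$. Comparison with a fixed point at which $q_k$ is finite shows that $q_k(z^i)+m^1(z^i)$ is bounded above. By Assumption 1(ii), $\{z^i\}$ is bounded. So is $\{y^i\}$, because $\hat m^1(y^i)+\frac12\|y^i-z^i\|^2\le F(z^i)$.

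Let $G$ be a Lipschitz constant for $\Psi_k$ on an open ball containing these points. Since $m^i$ majorizes the linearizations at the preceding points,
$$\Psi_k(z^i)-m^i(z^i)\le2G\min_{j<i}\|z^i-z^j\|.$$
The right side tends to zero for any bounded sequence. As (2.1) always fails, it follows that $F(z^i)-t^i\to0$.

The same argument gives $F(y^i)-\hat m^i(y^i)\to0$. Hence, for every $w$,
$$t^i\le\hat m^i(y^i)+o(1)\le F(w)+\tfrac12\|w-z^i\|^2+o(1).$$
An accumulation point $z^*$ therefore minimizes $F+\frac12\|\cdot-z^*\|^2$, so that $0\in\partial F(z^*)$. ¤

The function (2.5) is now convex, and it is finite by (2.6). Moreover, a subgradient of $m_k$ at $z_k$ is a subgradient of $\tilde\psi$ there, so it may be included in the answer. We have obtained our main result.

**Theorem 2:** Suppose that Assumption 1 holds. Let any conceptual algorithm be run with Algorithm Model 1, using rules (a)–(c), $\varepsilon_k=0$, and $\delta_k>0$ with sum $\eta<\infty$. Then one of the following holds.

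(i) The scheme jams, its inner points are bounded, and all their accumulation points minimize $F$.

(ii) Every call is answered in finitely many operations. The run is an exact run on $\tilde F=f+\tilde\psi$, where $\tilde\psi$ is finite and convex, $\tilde F$ has the same minimizers as $F$, and (2.7) holds. ¤

Consider case (ii), and suppose that the conceptual algorithm satisfies $F(x_N)-F^*\le b_N$ for every convex $\psi$, where $b_N$ depends only on $f$, $\Delta$ and the starting point. Apply this bound to the shadow. By (2.7), the implementation satisfies it for the *given* problem, with the same $b_N$. This covers FISTA [2], OptISTA [6] and the silver step size method [3]. Convergence of the iterates to a solution carries over in the same way. So do results which assume $F-F^*\ge\mu\operatorname{dist}(\cdot,\Delta)^r$, since the shadow inherits this inequality.

We next bound the work. Proposition 4 and Corollary 2 are proved in the Appendix.

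**Proposition 4:** Suppose that Assumption 1 holds and rules (a), (b) are used. Let $q_k-\|\cdot\|^2/(2\gamma)$ be convex, let $\Psi_1,\dots,\Psi_k$ be $G$-Lipschitz, and let the right side of (2.1) be at least $\tau>0$ throughout call $k$. Then this call takes at most $2+40\gamma G^2/\tau$ passes. ¤

When only a fixed accuracy is wanted we may take $\delta_k=0$. Step 3 is then unnecessary, and the inner iterations do not involve $f$.

**Corollary 1:** Let $f$ be convex. Suppose that an algorithm makes $N$ proximal calls with parameter $\gamma$ and, for every convex $\psi$, returns an $x$ with $F(x)\le F(w)+b(w)$ for all $w$, where $b$ does not depend on $\psi$. If $\psi$ is convex and $G$-Lipschitz, then the implementation with $\delta_k=0$ and $\varepsilon_k=\varepsilon/N>0$ returns an $x$ with
$$F(x)-F^*\le b(x^*)+\varepsilon\quad\text{for all }x^*\in\Delta.$$
It uses at most $1+2N+40\gamma G^2N^2/\varepsilon$ linearizations of $\psi$, and no additional evaluations of $f$.

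*Proof:* By Theorem 1,
$$F(x)+c\le\tilde F(x)\le\tilde F(x^*)+b(x^*)\le F^*+c+\varepsilon+b(x^*).$$
The count follows from Proposition 4. ¤

In particular, take any method with $\gamma=1/L$ and $b(x^*)=O(LR^2/N^2)$, and let $\varepsilon\le LR^2$. It reaches accuracy $O(\varepsilon)$ with $N=O(\sqrt{LR^2/\varepsilon})$ outer iterations and $O(N+G^2R^2/\varepsilon^2)$ subgradients. These are the bounds which Lan [10] obtained with a specially designed method.

The scheme also applies when gradients are themselves computed by an inner iteration. We use the error model of [4]: at any $z$ an oracle supplies an affine $\ell$ with

$$\ell\le\psi\le\ell+\tfrac L2\|\cdot-z\|^2+\sigma,\qquad\sigma>0.\tag{3.1}$$

**Corollary 2:** Consider the convex functions with $L$-Lipschitz gradient which have a minimizer within distance $R$ of $x_0$. Suppose that an algorithm minimizes each of them to within $b$, using $N$ exact evaluations of the function and its gradient. If $\psi$ is in this class and is accessible only through (3.1), then the algorithm can be implemented so as to return a $z$ with
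$$\psi(z)-\min\psi\le b+3(N+1)\sigma.$$
For each evaluation point $x$, and for the final point $x$, the implementation makes $O(\log(2+L(R+\|x-x_0\|)^2/\sigma))$ oracle calls. No constant depends on the dimension. ¤

Finally we show that the factor $1+\eta$ in (2.7) is best possible. Let $f=0$, and let $\psi$ be convex and known to have minimum value $0$. The algorithm requests a value and a subgradient at $N$ successive points $z_k$. At the $k$th request, the implementation learns only $\psi(z_k)$ and an affine $\ell_k\le\psi$ with
$$\ell_k(z_k)\ge(1-\sigma_k)\psi(z_k),$$
where the $\sigma_k\in[0,1)$ are given. We say that it has *distortion* $D$ if its answers are always exact for some convex $\tilde\psi$ with $\psi\le\tilde\psi-\min\tilde\psi\le D\psi$.

**Theorem 3:** If $n\ge N+2$, the least distortion of a deterministic implementation is $\prod_{k=1}^N(1-\sigma_k)^{-1}$. It is attained by Algorithm Model 1. ¤

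The proof is in the Appendix. In this setting, then, the distortion can be bounded independently of $N$ and $n$ if and only if $\sum\sigma_k<\infty$.

## 4. Gradient Projection and Restoration Algorithms

Many convergence theorems require a feasible set rather than a penalty term. We first consider convex inequalities, combined into a single scalar constraint.

**Assumption 2**

(i) $f,h:\mathbb R^n\to\mathbb R$ are convex, and $\Omega=\{x\mid h(x)\le0\}$ is nonempty and lies in a known polytope $\Pi$.

(ii) Each call requests a minimizer over $\Omega$ of a continuous function $q_k$, which can be minimized over polytopes by a finite computation.

(iii) We can generate feasible points whose costs tend, however slowly, to $f^*=\min_\Omega f$. ¤

Projections in any quadratic metric and linear minimizations are calls of this kind. The points in (iii) serve only as upper bounds for $f^*$.

**Algorithm Model 2**

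*Parameter:* $\eta>0$.

*Step 0:* Set $k=1$ and $t=+\infty$.

*Step 1:* Compute a minimizer $z$ of $q_k$ over $\Pi$. If $h(z)<0$, answer $z_k=z$, set $k=k+1$ and repeat step 1; else go to step 2.

*Step 2:* Generate the next feasible point $y$ and set $t=\min\{t,f(y)\}$. Let $\alpha$ be the largest number in $(0,\eta]$ such that $h(z_j)+\alpha(f(z_j)-t)\le0$ for all $j<k$.

*Step 3:* Linearize $h$ and $h+\alpha(f-t)$ at $z$. Intersect $\Pi$ with the sets where these linearizations are nonpositive, and go to step 1. ¤

**Theorem 4:** Under Assumption 2, either Algorithm Model 2 jams and all accumulation points of its inner points minimize $f$ on $\Omega$, or it produces an exact run on a compact convex set $\tilde\Omega$ with

$$\{x\in\Omega\mid h(x)+\eta(f(x)-f^*)\le0\}\subset\tilde\Omega\subset\Omega.\tag{4.1}$$

In particular, $f$ has the same minimizers on $\tilde\Omega$ as on $\Omega$.

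*Proof:* Let $\tilde\Omega$ be the intersection of $\Omega$ with all the polytopes of the run. Since $t\ge f^*$ and $\alpha\le\eta$, step 3 removes no point of the left side of (4.1). By the choice of $\alpha$, it removes no earlier answer. Thus $z_k$ belongs to $\tilde\Omega$ and minimizes $q_k$ over a set containing $\tilde\Omega$, so it is exact.

Suppose that the scheme jams, with inner points $z^i$. Then $h(z^i)\ge0$ and $t^i\to f^*$. The $\alpha^i$ are bounded away from zero, because there are finitely many earlier answers and each has $h(z_j)<0$. Later inner points satisfy the inequalities made at $z^i$. Hence, for some $G$ and all $i'>i$,
$$\max\{h(z^i),\ h(z^i)+\alpha^i(f(z^i)-t^i)\}\le G\|z^{i'}-z^i\|.$$
Along a subsequence converging to $z^*$, this gives $h(z^*)=0$ and $f(z^*)\le f^*$. ¤

Theorem 4 is useful only when some point has $h<0$. With equality constraints, truncated answers are generally infeasible, and a convex shadow set may not exist. Indeed, if $x^*$ is a solution and an answer $z$ has $\langle\nabla f(x^*),z-x^*\rangle<0$, then $x^*$ is not optimal on any convex set containing both points. We therefore drop convexity and turn to the problem of [12],

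$$\min\{f(x)\mid g(x)=0,\ h(x)\le0\},\tag{4.2}$$

where $g,h$ are vector valued and $P=(f,g,h)$ is of class $C^s$ on $\mathbb R^n$, with $2\le s<\infty$.

Write $JP(x)=(P(x),DP(x))$, $\|(v,B)\|=\|v\|+\|B\|$ and $|E|_s(x)=\sum_{j=0}^s\|D^jE(x)\|$, using Euclidean and operator norms. Let $h^-=h-h^+$. Define

$$\theta_P(x)=\min_w\left\{\|DP(x)^Tw\|+\|(g(x),\,h^+(x),\,\mu\circ h^-(x))\|\right\},\tag{4.3}$$

where $w=(\mu_0,\nu,\mu)$ ranges over unit vectors with $\mu_0\ge0$ and $\mu\ge0$, and $\circ$ is the componentwise product. The zeros of $\theta_P$ are the Fritz John points of (4.2). Each expression in braces is 1-Lipschitz in $JP(x)$, so for any two problems $P,Q$,

$$|\theta_P(x)-\theta_Q(y)|\le\|JP(x)-JQ(y)\|.\tag{4.4}$$

A conceptual algorithm may now make two kinds of call. An *evaluation* requests the derivatives of $P$ of orders $0$ to $s$ at a point. A *restoration* specifies a closed set $\Gamma$, in which membership can be tested, and accepts any $z$ with $(z,JP(z))\in\Gamma$.

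**Assumption 3**

(i) A continuous function $\Lambda\ge1$ is known such that $\|JP(x)-JP(y)\|\le\Lambda(y)\|x-y\|$ whenever $\|x-y\|\le1$.

(ii) For each restoration requested, an inner method applied to the current problem $Q$ of Algorithm Model 3 below generates pairs $(y_i,e_i)$ such that $(y_i,JQ(y_i)+e_i)\in\Gamma$, $\{y_i\}$ converges, and $e_i\to0$. ¤

We shall see that $|Q-P|_s\le\eta$. Thus (ii) asks that the inner method converge on problems close to the given one. The correction $e_i$ is read off from the residual, as the following examples show. In them, $g$ and $h$ are the constraints of $Q$.

* In Rosen's method [16] and in reduced gradient methods, $z$ must lie in a given ball of an affine subspace and make a working set of constraints vanish. The $y_i$ are Newton iterates in that ball, and $e_i$ subtracts the values of those constraints at $y_i$.
* In [12], restoration of $x$ yields a feasible $z$ with $\|z-x\|\le M\|(g(x),h^+(x))\|$. Taking this property as the specification, $e_i$ subtracts $g(y_i)$ and $h^+(y_i)$.
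* For projection of an infeasible $x$ onto $\{g=0\}$, take the first-order conditions $g(z)=0$ and $x-z=Dg(z)^T\nu$, with $\nu$ in a given closed ball. Then $e_i$ subtracts $g(y_i)$ and adds $\nu_i(x-y_i-Dg(y_i)^T\nu_i)^T/\|\nu_i\|^2$ to the Jacobian.

Fix a smooth function $\chi$ which equals $1$ near the origin and has compact support in the open unit ball. For $e=(v,B)$ and $0<\rho\le1$, put

$$E(x)=\chi((x-y)/\rho)\,(v+B(x-y)).\tag{4.5}$$

Then $JE(y)=e$. By Leibniz's rule, $|E|_s\le C\|e\|\rho^{-s}$, where $C$ depends only on $s$ and $\chi$.

**Algorithm Model 3**

*Parameters:* $\delta_k>0$ with $\eta=\sum_k\delta_k<1$.

*Step 0:* Set $Q=P$, $Z=\emptyset$ and $k=1$.

*Step 1:* Receive a call. If it is an evaluation at $z$, answer it from $Q$ and go to step 5. If it is a restoration and some $z\in Z$ has $(z,JQ(z))\in\Gamma$, answer $z$ and go to step 5.

*Step 2:* Compute the next pair $(y,e)$ of the inner method.

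*Step 3:* Set $\rho=\min\{1,\ \theta_P(y)/(2\Lambda(y)),\ \operatorname{dist}(y,Z)\}$. If $C\|e\|<\delta_k\rho^{s+1}$, go to step 4; else go to step 2.

*Step 4:* Set $Q=Q+E$, with $E$ as in (4.5), and answer $z=y$.

*Step 5:* Add $z$ to $Z$, set $k=k+1$ and go to step 1. ¤

**Proposition 5:** Under Assumption 3, a correction $E$ made in call $k$ vanishes near each earlier point of $Z$ and satisfies $|E|_s\le\delta_k\min\{1,\theta_P\}$.

*Proof:* The first claim holds because $\rho\le\operatorname{dist}(y,Z)$. The test in step 3 gives $|E|_s\le\delta_k\rho\le\delta_k$. On the support of $E$, (4.4) gives
$$\theta_P(x)\ge\theta_P(y)-\Lambda(y)\rho\ge\Lambda(y)\rho\ge\rho.\quad ¤$$

**Proposition 6:** Under Assumption 3, if Algorithm Model 3 jams, then its inner points converge to a Fritz John point of (4.2).

*Proof:* Let $y_i\to y^*$. Since $\Gamma$ is closed, $(y^*,JQ(y^*))\in\Gamma$. Hence $y^*\notin Z$, for otherwise step 1 would have answered the call. If $\theta_P(y^*)>0$, then $\rho$ has a positive limit while $e_i\to0$, and the test in step 3 is eventually passed. So $\theta_P(y^*)=0$. ¤

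**Theorem 5:** Let any conceptual algorithm be run with Algorithm Model 3, and suppose that Assumption 3 holds. Then either the scheme jams and converges to a Fritz John point of (4.2), or it produces an exact run on a $C^s$ problem $\tilde P$ with

$$|\tilde P-P|_s\le\eta\min\{1,\theta_P\},\qquad(1-\eta)\theta_P\le\theta_{\tilde P}\le(1+\eta)\theta_P.\tag{4.6}$$

The two problems have the same Fritz John points, the same Kuhn–Tucker points, and the same derivatives of orders $0$ to $s$ at these points. If the Mangasarian–Fromovitz condition holds at all feasible points of $P$, then it holds at all feasible points of $\tilde P$.

*Proof:* By Proposition 5, the series of corrections converges uniformly, together with its derivatives up to order $s$. Let $\tilde P$ be $P$ plus its sum. Later corrections vanish near each earlier point of $Z$, so all answers are exact for $\tilde P$.

Summation gives the first estimate in (4.6), and (4.4) gives the second. Hence $\theta_P$ and $\theta_{\tilde P}$ have the same zeros, and $|\tilde P-P|_s$ vanishes there. The multipliers at these points are therefore the same as well. Finally, the Mangasarian–Fromovitz condition fails at a feasible point exactly when that point has a Fritz John multiplier with $\mu_0=0$. ¤

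Consequently, a theorem which asserts convergence to Kuhn–Tucker points, or an order of convergence, for all exact runs on problems satisfying (4.6) also holds for every implemented run that does not jam. Second-order conditions and strict complementarity need only be checked for $P$.

Few Newton steps are needed. If $\|e_i\|\le\beta^{2^i}$ with $\beta\le\frac12$, the test in step 3 is passed as soon as
$$2^i\log(1/\beta)>\log\big(C/(\delta_k\rho^{s+1})\big).$$
The number of inner steps per call is therefore bounded whenever $\delta_k$ and $\rho$ stay above a fixed power of $\beta$.

## Appendix

The first two proofs share an estimate. Consider a call in which $q_k-\|\cdot\|^2/(2\gamma)$ is convex. Suppose that passes $1,\dots,r$ fail, with gaps $a_i=\Psi_k(z^i)-m^i(z^i)>0$. Put $V_i=q_k(z^i)+m^i(z^i)$ and $d_i=V_r-V_i$.

Since $m^r\le\max\{m^i,\Psi_k\}$, we have $V_r\le q_k(z^i)+\Psi_k(z^i)=V_i+a_i$. This, the inequality $m^{i+1}\ge m^i$, and strong convexity give

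$$0\le d_i\le a_i,\qquad d_i-d_{i+1}\ge\|z^{i+1}-z^i\|^2/(2\gamma)\quad(i<r).\tag{A1}$$

**Proof of Proposition 4**

An affine minorant of a $G$-Lipschitz function on $\mathbb R^n$ is $G$-Lipschitz, and hence so are all the models. Adding the strong convexity inequalities at $z^i$ and $z^{i+1}$ gives $\|z^{i+1}-z^i\|\le2\gamma G$. The linearization at $z^i$ gives $a_{i+1}\le2G\|z^{i+1}-z^i\|$. With $K=8\gamma G^2$, it follows from (A1) that, for $i<r$,
$$a_{i+1}\le K/2,\qquad d_i\ge d_{i+1}+a_{i+1}^2/K.$$

Let $p_i=d_i+\tau$. Since $a_i>\tau$, we have $p_i\le2a_i$. Therefore $p_{i+1}\le K$ and $p_i\ge p_{i+1}+p_{i+1}^2/(4K)$, so that
$$\frac1{p_i}\le\frac1{p_{i+1}}-\frac1{4K+p_{i+1}}\le\frac1{p_{i+1}}-\frac1{5K}.$$
Since $p_r=\tau$ and $p_1>0$, we obtain $r\le1+5K/\tau$. Adding the successful pass gives the result. ¤

**Proof of Corollary 2**

Use Algorithm Model 1 with $f=0$, $\delta_k=0$ and $\varepsilon_k=3\sigma$ for $k\le N+1$. Then $\Psi_k=\psi+c_k$ with $c_k=-3\sigma(k-1)$. The initial cut $\ell_0$ is supplied by (3.1) at $x_0$. At an inner point $z$, obtain $\ell$ from (3.1) and make the test with the upper bound $\ell(z)+\sigma$ in place of $\psi(z)$. If the test fails, add the cut $\ell+c_k$.

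When the algorithm requests an evaluation at $x_k$, make the call $q_k=\frac L2\|\cdot-x_k\|^2$. Report the value $q_k(z_k)+m_k(z_k)$ and the gradient $L(x_k-z_k)$. Make one more call at the final point $x_{N+1}$, and return the $z=z_k$ for which $m_k(z_k)=\tilde\psi(z_k)$ is least.

Let $x^*$ be a minimizer of $\psi$ within distance $R$ of $x_0$. We claim that
$$\tilde\psi(z)\le\tilde\psi(x^*)+b.$$
This is clear if $\tilde\psi(z)<\tilde\psi(x^*)$. Otherwise $\hat\psi=\max\{\tilde\psi,\tilde\psi(x^*)\}$ majorizes $\tilde\psi$ and agrees with it at every $z_k$, so all answers are exact for $\hat\psi$. The reported data are then the exact values and gradients of the Moreau envelope
$$\Phi(x)=\min_y\{\hat\psi(y)+\tfrac L2\|y-x\|^2\}.$$
This function is convex, has an $L$-Lipschitz gradient, and attains its minimum $\tilde\psi(x^*)$ at $x^*$. Hence $\tilde\psi(z)\le\Phi(x_{N+1})\le\tilde\psi(x^*)+b$, as claimed. The accuracy bound now follows from (2.6).

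We turn to the count. A failed pass has $a_i>2\sigma$. By (3.1) and (A1) with $\gamma=1/L$, we have $a_{i+1}\le d_i-d_{i+1}+\sigma$. Thus, for $i<r$,
$$d_i-d_{i+1}\ge a_{i+1}/2\ge\max\{\sigma,\ d_{i+1}/2\}.$$
If $r\ge2$, this gives $(3/2)^{r-2}\sigma\le d_1\le a_1$.

It remains to bound $a_1$. Since $\ell_0\le m^1\le\psi$,
$$\ell_0(z^1)+\tfrac L2\|z^1-x_k\|^2\le\psi(x_k)\le\ell_0(x_k)+\tfrac L2\|x_k-x_0\|^2+\sigma.$$
Also, (3.1) and the smoothness of $\psi$ give $\|\nabla\ell_0-\nabla\psi(x_0)\|\le\sqrt{2L\sigma}$, while $\|\nabla\psi(x_0)\|\le LR$. Hence $\|z^1-x_0\|=O(R+\|x_k-x_0\|+\sqrt{\sigma/L})$. The inequality $a_1\le\frac L2\|z^1-x_0\|^2+\sigma$ completes the proof. ¤

**Proof of Theorem 3**

For the upper bound, take $t=0$, initial model $m=0$, $\varepsilon_k=0$, and
$$1+\eta_k=\prod_{j=k}^N(1-\sigma_j)^{-1},\qquad\delta_k=\eta_k-\eta_{k+1}=\sigma_k(1+\eta_k).$$
Then $\Psi_k=(1+\eta_k)\psi$, and (2.1) holds once the cut $(1+\eta_k)\ell_k$ has been added. By Theorem 1 the distortion is at most $1+\eta_1$.

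For the lower bound, let $e_0,\dots,e_{N+1}$ be orthonormal, let $z_k=e_k$, and put
$$u_j=e_{j-1}+(1-\sigma_j)e_j,$$
$$\psi_k^\pm(x)=\max\{0,\ \langle u_1,x\rangle,\dots,\langle u_k,x\rangle,\ \langle e_k\pm e_{N+1},x\rangle\}.$$
Then $\psi_k^\pm(e_j)=1$ for $0\le j\le k$, and $\ell_j=\langle u_j,\cdot\rangle$ is an admissible minorant for $1\le j\le k$.

Run an implementation with distortion $D$ on $\psi_N^+$, using these minorants, and let $w_k$ be its $k$th subgradient. Its first $k$ requests yield the same information as they would for $\psi_k^+$ or $\psi_k^-$. It therefore gives the same $w_k$ for both of these functions.

If a convex function is at most $D\psi_k^\pm$ plus a constant, then each of its subgradients $w$ satisfies $\langle w,x\rangle\le D\psi_k^\pm(x)$ for all $x$, by homogeneity. Hence $w_k$ is a nonnegative combination of $u_1,\dots,u_k$ and $e_k\pm e_{N+1}$, for both choices of sign. Comparing components along $e_{N+1}$, we find that
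$$w_k=\sum_{j\le k}\alpha_ju_j,\qquad\alpha_j\ge0.$$
In particular, $\langle w_k,e_k\rangle=(1-\sigma_k)\alpha_k$ and $\langle w_k,e_{k-1}\rangle\ge\alpha_k$.

Let $\tilde\psi$ be the shadow of the run on $\psi_N^+$. It attains its minimum at $0$. Put $v_k=\tilde\psi(e_k)-\tilde\psi(0)$. The subgradient inequality at $e_k$, evaluated at $0$ and at $e_{k-1}$, gives
$$v_k\le(1-\sigma_k)\alpha_k,\qquad v_{k-1}\ge v_k+\sigma_k\alpha_k.$$
Hence $v_{k-1}\ge v_k/(1-\sigma_k)$. Since $v_N\ge1$ and $v_0\le D$, we conclude that $D\ge\prod_{k=1}^N(1-\sigma_k)^{-1}$. ¤
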